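# Collective traps without a veto: an inexact proximal algorithm for analytic families of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper we study group dynamics on Hadamard manifolds in which a move needs only the support of a winning coalition. The coalition may change at every step, and the other members may lose. We assume that the objectives belong to a real-analytic family with compact sets of decisions and of types. The main result gives a quota smaller than one, independent of the size and composition of the group, above which one weighted sum of the objectives decreases by at least the smallest gain in any winning coalition. No convexity is needed. For such quotas, every cluster point of an inexact proximal algorithm without componentwise descent is a collective trap. The whole sequence converges if costs to move are at least linear, or if the quota is high enough and no two decisions leave half of the group indifferent. As an application, we consider squared-distance objectives in dimension $n\ge3$. The main result fails for some smooth metrics of pinched negative curvature. Moreover, worthwhile moves with linear costs converge for all groups and all quotas above $n/(n+1)$ if and only if the curvature is constant.

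**Keywords** Multiobjective proximal method · Hadamard manifold · Qualified majority · Analytic function · Worthwhile move · Trap

**Mathematics Subject Classification** 90C29 · 91B14 · 32B05 · 53C20

## 1 Introduction

In this paper, we show that a group whose objectives come from a compact analytic family can reach a collective trap by worthwhile moves without giving a veto to any of its members.

The vector proximal method of Bonnel et al. (2005) looks for the next iterate among the points at which no objective is worse than at the current one. This constraint was kept in the extension to Hadamard manifolds by Bento et al. (2018), and recent inexact methods also control every component at every step; see, for instance, Fan et al. (2026). Bento et al. (2022) combined the constraint with the approximate solutions of Loridan (1984). Following Soubeyran (2009), they interpreted their algorithm as the path of a group that moves from one collective trap to another. In that interpretation the constraint is a veto held by each member. It supplies the monotonicity used in the convergence proof, but it also stops a large group early. For example, if the objectives are squared Euclidean distances to ideal points, no move is possible from any point of the convex hull of those points. Dominance by most of the objectives has been proposed as a remedy; see Farina and Amato (2004).

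The difficulty is that changing coalitions can lead the group around a cycle (McKelvey, 1976). For unrestricted preferences on an infinite set, only rules with a veto exclude cycles (Brown, 1975; Nakamura, 1979). For continuous convex preferences on a compact convex subset of $\mathbb R^n$, Greenberg (1979) proved that undominated points exist when the quota exceeds $n/(n+1)$; see Rusciano (2020) for a related centerpoint theorem on Hadamard manifolds. These existence results do not say that successive moves settle down. Such a conclusion is available when the objectives depend linearly on finitely many parameters, as in the models of Grandmont (1978) and Caplin and Nalebuff (1988, 1991). There the centerpoint theorem of Rado (1946) provides a fictitious member who agrees with every large coalition. However, the quota obtained in this way tends to one with the dimension of the span of the objectives, and a nonlinear family usually has infinite-dimensional span.

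Our main result, Theorem 2, replaces linearity by analyticity. For an analytic family with compact sets of decisions and types, a fixed positive fraction of any group may be overruled at every step, and one weighted sum of the objectives still decreases. To our knowledge, this was not known for general analytic families. It is false for smooth families and for Lipschitz semialgebraic ones. The proof rests on Theorem 1, which bounds the total sensitivity, in the sense of Langberg and Schulman (2010), of every compact analytic family. We use a reduction to Weierstrass preparation in the manner of Denef and van den Dries (1988), and we pass from quotas to general voting rules as in the piercing argument of Alon and Kleitman (1992). For squared distances in dimension $n\ge3$, we also prove that Greenberg's threshold guarantees convergence exactly in constant curvature. This is reminiscent of the characterization of space forms by flat bisectors in Busemann (1955).

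Section 2 collects the tools we need. In Sect. 3 we introduce voting rules and prove the main result. Section 4 states the algorithm and studies its convergence. Section 5 applies the theory to groups with ideal points and examines the role of curvature. Section 6 lists some remaining questions.

## 2 Preliminaries

Throughout, $M$ is an $n$-dimensional Hadamard manifold with a $C^\infty$ metric and distance $d$; see do Carmo (1992) and Sakai (1996). The sign of the curvature tensor is chosen so that $\langle R(\xi,v)v,\xi\rangle$ is the sectional curvature when $\xi,v$ are orthonormal. Given $z\in M$ and $v\in T_zM$, let $H_v$ be the Hessian at $z$ of $\frac12d^2(\cdot,\exp_zv)$. It is a positive definite bilinear form.

**Proposition 1** *For fixed $v$ and $\xi\to0$,*

$$\tfrac12d^2(\exp_z\xi,\exp_zv)=\tfrac12\|v\|^2-\langle v,\xi\rangle+\tfrac12H_v(\xi,\xi)+O(\|\xi\|^3).\tag{2.1}$$

*For fixed $\xi,\eta$ and $v\to0$,*

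$$H_v(\xi,\eta)=\langle\xi,\eta\rangle-\tfrac13\langle R(\xi,v)v,\eta\rangle+O(\|v\|^3).\tag{2.2}$$

*Proof* The first formula is Taylor's expansion in normal coordinates. For the second, $H_v(\xi,\eta)=-\langle Y'(0),\eta\rangle$, where $Y$ is the Jacobi field along $t\mapsto\exp_z(tv)$ with $Y(0)=\xi$ and $Y(1)=0$. In a parallel frame, $-Y'(0)=\xi+\int_0^1(1-t)Y''(t)\,dt$, and the Jacobi equation gives $Y''(t)=-(1-t)R(\xi,v)v+O(\|v\|^3)$. □

The next fact is classical.

**Proposition 2** *If $n\ge3$ and the curvature of $M$ is not constant, there are $z\in M$ and orthonormal $\nu,v,u\in T_zM$ with $\langle R(\nu,v)v,u\rangle\ne0$.*

*Proof* Otherwise $R(\cdot,v)v$ is a multiple of the identity on $v^\perp$ for every unit vector $v$. Then two planes sharing a line have the same curvature, and hence so do any two planes at the same point. By Schur's theorem the curvature is constant. □

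We now turn to analytic functions, which are always real. The ring of analytic germs at a point is a Noetherian local ring. For this fact and for the following statement, see Ruiz (1993).

**Proposition 3** (Weierstrass preparation) *Let $g(t,y,\zeta)$ be analytic near the origin, with $\zeta\in\mathbb R$, and suppose that $g(0,0,\cdot)$ is not the zero germ. Then, near the origin,*

$$g(t,y,\zeta)=U(t,y,\zeta)\sum_{i=0}^{\ell}c_i(t,y)\zeta^i,$$

*where $U$ and the $c_i$ are analytic, $U(0)\neq0$ and $c_\ell=1$.*

The next proposition is a variant of a finiteness lemma of Denef and van den Dries (1988).

**Proposition 4** *Every nonzero analytic germ $g(t,z)$ at the origin can be written as $g(t,z)=\sum_{j=1}^r b_j(t)\psi_j(t,z)$, where $b_j,\psi_j$ are analytic and the germs $\psi_j(0,\cdot)$ are linearly independent.*

*Proof* Write $g=\sum_\alpha g_\alpha(t)z^\alpha$. Let $\mathfrak a$ be the ideal generated by the $g_\alpha$ in the ring of germs in $t$, and let $b_1,\dots,b_r$ be a minimal system of generators of $\mathfrak a$. In the ring of germs in $(t,z)$, the germ $g$ belongs to the ideal $(b_1,\dots,b_r)$ modulo every power of the maximal ideal. By Krull's intersection theorem it belongs to that ideal, so $g=\sum_jb_j\psi_j$.

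Write $\psi_j=\sum_\alpha\psi_{j\alpha}(t)z^\alpha$, so that $g_\alpha=\sum_jb_j\psi_{j\alpha}$. Let $\mathfrak m$ be the maximal ideal of germs in $t$. By Nakayama's lemma, the classes of the $b_j$ form a basis of $\mathfrak a/\mathfrak m\mathfrak a$. The classes of the $g_\alpha$ span this space and have coordinates $(\psi_{j\alpha}(0))_j$. Hence the matrix $(\psi_{j\alpha}(0))$ has rank $r$, which is the required independence. □

In what follows, $P$ and $Z$ denote compact subsets of analytic manifolds.

**Proposition 5** *Let $g$ be analytic near $P\times Z$ and let $\rho>0$. There is an integer $h$ with the following property. For every finitely supported probability $\pi$ on $P$, some set of at most $h$ points of its support meets all the sets $\{t\in P:g(t,z)<0\}$, $z\in Z$, whose $\pi$-measure exceeds $\rho$.*

*Proof* Cover $P$ and $Z$ by finitely many closed coordinate boxes whose pairwise products lie in the domain of $g$. On each product, $g$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries, 1986). Definable families in an o-minimal structure have finite Vapnik–Chervonenkis dimension (Laskowski, 1992). Since there are finitely many boxes, the same holds for the family in the statement. The $\epsilon$-net theorem of Haussler and Welzl (1987) now gives the conclusion, with $h$ depending only on this dimension and on $\rho$. □

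## 3 Pareto optimality for winning coalitions

In this section we define traps for a voting rule and construct the weighted sum on which the convergence analysis depends. We make the following assumption:

$\mathcal A\mathbf 1$: The set of decisions $C\subset M$ is nonempty and compact. The set of types $A$ is a nonempty compact subset of an analytic manifold. The function $f$ is analytic near $C\times A$, for some compatible analytic atlas of $M$.

A *group* is a list $a_1,\dots,a_m\in A$, with repetitions allowed. Member $i\in\mathcal I:=\{1,\dots,m\}$ wishes to minimize $f_i:=f(\cdot,a_i)$. Put

$$\omega:=\max\{f(x,a)-f(y,a):x,y\in C,\ a\in A\}.$$

**Definition 1** A *rule* is a nonempty collection $\mathcal W$ of nonempty subsets of $\mathcal I$, called *winning coalitions*. It is *$h$-wise intersecting* if any $h$ winning coalitions, not necessarily distinct, have a common member. A member has a *veto* if that member belongs to every winning coalition. For $\delta\in[0,1)$, the rule with *quota* $1-\delta$ is

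$$\mathcal W_\delta:=\{S\subset\mathcal I:|S|\ge(1-\delta)m\}.$$

The rule $\mathcal W_\delta$ is $h$-wise intersecting when $h\delta<1$, and it gives nobody a veto when $m\delta\ge1$. For any rule, the gain that some winning coalition can secure for all of its members by moving from $x$ to $y$ is

$$G(x,y):=\max_{S\in\mathcal W}\ \min_{i\in S}\ \big(f_i(x)-f_i(y)\big).$$

**Definition 2** A *cost to move* is a continuous function $c:C\times C\to\mathbb R_+$ that vanishes exactly on the diagonal. The move from $x$ to $y$ is *worthwhile* if $G(x,y)\ge c(x,y)$. A point $x$ is a *collective trap* if $G(x,y)\le c(x,y)$ for all $y\in C$.

**Remark 1**

(1) A point $x$ is $\epsilon$-quasi-weakly Pareto for a coalition $S$ if no $y\in C$ satisfies $f_i(y)+\epsilon d(x,y)<f_i(x)$ for all $i\in S$. For $\epsilon=0$ this is weak Pareto optimality. Thus the traps for $c=\epsilon d$ are the points that are $\epsilon$-quasi-weakly Pareto for *every* winning coalition. The traps of Bento et al. (2022) correspond to $\mathcal W=\{\mathcal I\}$.

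(2) Individual costs $\varsigma_ic$, with $\varsigma_i$ in a fixed compact subinterval of $(0,\infty)$, are covered by using the family $f(x,a)/\varsigma$.

Our main tool is the following quantity; compare Langberg and Schulman (2010).

**Definition 3** The *total sensitivity* of a family $\mathcal G$ of real functions on a set $Z$ is

$$\mathfrak S(\mathcal G,Z):=\sup\ \sum_{k=1}^N\ \sup_{z\in Z}\frac{|u_k(z)|}{\sum_{l=1}^N|u_l(z)|}.$$

The first supremum is over all $N$ and all real multiples $u_1,\dots,u_N$ of members of $\mathcal G$, and $0/0:=0$.

Two properties follow directly from the definition.

(S1) $\mathfrak S$ is monotone, and subadditive under finite unions, in each of its two arguments.

(S2) If every member of $\mathcal G$ has the form $Uu$, with $u\in\mathcal G'$ and $\Lambda^{-1}\le|U|\le\Lambda$ on $Z$, then $\mathfrak S(\mathcal G,Z)\le\Lambda^2\mathfrak S(\mathcal G',Z)$.

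**Theorem 1** *If $g$ is analytic near the compact set $P\times Z$, then $\mathfrak S(\{g(t,\cdot):t\in P\},Z)<\infty$.*

*Proof* We use induction on the dimension $p$ of the manifold containing $Z$, treating all parameter manifolds at once. If $p=0$, then $Z$ is finite and $\mathfrak S\le|Z|$.

Let $p\ge1$. It suffices to find, for each $(t_0,z_0)$, neighborhoods $P'$ of $t_0$ and $Z'$ of $z_0$ on which the total sensitivity is finite. Indeed, for fixed $z_0$ we can cover $P$ by finitely many sets $P'$ and intersect the corresponding sets $Z'$. We then cover $Z$ and apply (S1). We take coordinates in which $(t_0,z_0)=(0,0)$.

*Case 1: $g(0,\cdot)$ is not the zero germ.* After a linear change of variables, write $z=(y,\zeta)\in\mathbb R^{p-1}\times\mathbb R$ so that Proposition 3 applies. Take compact boxes $P'$ and $Z'=Y\times[-\rho,\rho]$ so small that the factorization holds near $P'\times Z'$ and $U$ does not vanish there. By (S2), it is enough to consider functions

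$$u_k(y,\zeta)=w_k\sum_{i=0}^\ell c_i(t_k,y)\zeta^i,\qquad w_k\in\mathbb R,\quad t_k\in P',\quad k=1,\dots,N.$$

Let $V_k(y)\in\mathbb R^{\ell+1}$ be the coefficient vector of $u_k(y,\cdot)$. For $I\subset\{0,\dots,\ell\}$ with $r=|I|\ge1$ and $K=(k_1,\dots,k_r)\in\{1,\dots,N\}^r$, let $\Delta_{I,K}(y)$ be the minor of $(V_{k_1}(y),\dots,V_{k_r}(y))$ with rows $I$. It is a real multiple of a member of the analytic family

$$y\mapsto\det\big(c_i(\tau_j,y)\big)_{i\in I,\ 1\le j\le r},\qquad(\tau_1,\dots,\tau_r)\in(P')^r.$$

By induction this family has finite total sensitivity $D_I$ on $Y$. Therefore

$$s_{I,K}:=\sup_{y\in Y}\frac{|\Delta_{I,K}(y)|}{\sum_L|\Delta_{I,L}(y)|}\qquad\text{satisfies}\qquad\sum_Ks_{I,K}\le D_I.\tag{3.1}$$

Fix $(y,\zeta)\in Z'$ at which not all the $u_k$ vanish. Let $r\geq1$ be the dimension of the span of the vectors $V_k(y)$. Choose $I$ with $|I|=r$ such that the projection onto the coordinates in $I$ is injective on this span. Then $\sum_L|\Delta_{I,L}(y)|>0$. For all $k$ and $L=(l_1,\dots,l_r)$ we have Cramer's identity

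$$\Delta_{I,L}\,V_k=\sum_{j=1}^r\Delta_{I,L[j\to k]}\,V_{l_j},$$

where $L[j\to k]$ is $L$ with its $j$th entry replaced by $k$. The identity holds after projection, even if $\Delta_{I,L}=0$, and so it holds in the span. Take the scalar product with $(1,\zeta,\dots,\zeta^\ell)$, take absolute values and sum over $L$. This gives

$$|u_k|\sum_L|\Delta_{I,L}|\le r\Big(\sum_{l=1}^N|u_l|\Big)\sum_{K:\,k_1=k}|\Delta_{I,K}|.$$

The set $I$ depends on the point, so we sum over all its possible values:

$$\sup_{Z'}\frac{|u_k|}{\sum_l|u_l|}\le\sum_I|I|\sum_{K:\,k_1=k}s_{I,K}.$$

By (3.1), the sum of the right-hand side over $k$ is at most $\sum_I|I|D_I$. This bound does not depend on $N$, the $w_k$ or the $t_k$.

*Case 2: the general case.* If $g$ is the zero germ there is nothing to prove. Otherwise take the representation in Proposition 4 and define

$$\tilde g((t,b),z):=\sum_{j=1}^rb_j\psi_j(t,z),\qquad b\in\mathbb R^r.$$

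For every unit vector $b$, the germ $\tilde g((0,b),\cdot)$ is nonzero, so Case 1 applies at $((0,b),0)$. By compactness of the unit sphere and (S1), there are $P'$ and $Z'$ such that $\{\tilde g((t,b),\cdot):t\in P',\ \|b\|=1\}$ has finite total sensitivity on $Z'$. After shrinking $P'$ and $Z'$, each $g(t,\cdot)$ with $t\in P'$ is a real multiple of a member of this family. □

Under $\mathcal A\mathbf 1$, we apply Theorem 1 to

$$g((x,y,\tau),a):=f(x,a)-f(y,a)-\tau,\qquad P:=C\times C\times[-\omega,\omega],\qquad Z:=A.\tag{3.2}$$

Fix a finite bound $D\ge1$ for the total sensitivity of this family. Let $h$ be given by Proposition 5 for (3.2) and $\rho=1/(2D)$. The numbers $D$ and $h$ depend only on $f$, $C$ and $A$. Our second assumption concerns the rule:

$\mathcal A\mathbf 2$: Either $\mathcal W=\mathcal W_\delta$ with $\delta\le1/(2D)$, or $\mathcal W$ is $h$-wise intersecting.

We can now prove the main result.

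**Theorem 2** *Assume $\mathcal A\mathbf 1$. For every $m$, every group of $m$ members and every rule satisfying $\mathcal A\mathbf 2$, there are weights $w_i\ge0$ with $\sum_iw_i=1$ such that $\Phi:=\sum_iw_if_i$ satisfies*

$$\Phi(x)-\Phi(y)\ge G(x,y)\qquad\text{for all }x,y\in C.\tag{3.3}$$

*Proof* Let $T:=\{(x,y,G(x,y)):x,y\in C\}\subset P$. For each $t\in T$ there is a winning coalition $S_t$ with

$$g(t,a_i)\ge0\qquad\text{for all }i\in S_t.\tag{3.4}$$

Let $\Gamma\subset\mathbb R^m$ be the convex hull of the vectors $(g(t,a_i))_{i\in\mathcal I}$, $t\in T$. We claim that $\Gamma$ does not meet the open negative orthant.

Suppose it does. Then there are distinct $t_1,\dots,t_N\in T$ and positive multiples $u_k$ of $g(t_k,\cdot)$ such that $\sum_ku_k(a_i)<0$ for every $i$. Put

$$s_k:=\sup_{a\in A}\frac{|u_k(a)|}{\sum_l|u_l(a)|},\qquad B_i:=\{k:u_k(a_i)<0\}.\tag{3.5}$$

We have $\sum_ks_k\le D$. For each $i$, the negative terms account for more than half of $\sum_k|u_k(a_i)|$. Hence

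$$\sum_{k\in B_i}s_k>\frac12\qquad\text{for all }i\in\mathcal I.\tag{3.6}$$

Suppose first that $\mathcal W=\mathcal W_\delta$ with $\delta\le1/(2D)$. By (3.4), each $k$ belongs to at most $\delta m$ of the sets $B_i$. Summing (3.6) over $i$ gives $D\delta m>m/2$, a contradiction.

Suppose next that $\mathcal W$ is $h$-wise intersecting. Give $t_k$ the probability $s_k/\sum_ls_l$. By (3.6), every set $\{t:g(t,a_i)<0\}$ has probability greater than $1/(2D)$. Proposition 5 provides at most $h$ of the points $t_k$ that together meet all these sets. By (3.4), the corresponding coalitions $S_{t_k}$ have no common member. This is again a contradiction, and the claim follows.

Separating $\Gamma$ from the open negative orthant, we obtain a nonzero $w\in\mathbb R^m_+$ with $\sum_iw_ig(t,a_i)\ge0$ for all $t\in T$. After normalization of $w$, this is (3.3). □

**Corollary 1** *Under $\mathcal A\mathbf 1$ and $\mathcal A\mathbf 2$, there is no closed chain of moves in $C$ each of which is strictly preferred by all members of some winning coalition. Moreover, every minimizer of $\Phi$ on $C$ is weakly Pareto for all winning coalitions simultaneously.*

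*Proof* By (3.3), any move strictly preferred by a winning coalition strictly decreases $\Phi$. □

The next example shows that analyticity cannot be replaced by semialgebraicity.

**Example 1** Let $C=[0,1]$, $A=[0,1]^2$ and

$$f(x,(b,\eta)):=2\min\{\max\{x-b,0\},\eta\}-\eta x.$$

This function is Lipschitz and semialgebraic. For $m\ge2$, take $a_i=((i-1)/m,1/m)$ and the closed chain $0,\frac1m,\frac2m,\dots,1,0$. For $k\le m$, every member other than $k$ gains $1/m^2$ at the $k$th move. At the last move every member gains $1/m$. So the conclusion of Corollary 1 fails for the quota $1-1/m$, however large $m$ is.

## 4 Inexact proximal algorithm for coalitions and convergence analysis

In this section we give a proximal method in which the members outside the current coalition may lose. We assume $\mathcal A\mathbf 1$ throughout, and we fix a group, a rule and a cost to move $c$.

### 4.1 Inexact proximal point algorithm

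The best net gain available at $x$ is

$$\Theta(x):=\max_{y\in C}\ \big(G(x,y)-c(x,y)\big).$$

**Algorithm 1**

*Initialization:* Choose $x^0\in C$ and a relative error $\sigma\in[0,1)$.

*Stopping rule:* If $\Theta(x^k)=0$, keep all later iterates equal to $x^k$.

*Iterative step:* Choose any $S_k\in\mathcal W$ and $x^{k+1}\in C$ such that

$$f_i(x^{k+1})+c(x^k,x^{k+1})\le f_i(x^k)-(1-\sigma)\Theta(x^k)\qquad\text{for all }i\in S_k.\tag{4.1}$$

For $\sigma=0$ and $c=\frac\lambda2d^2$, the point $x^{k+1}$ is weakly Pareto for the functions $f_i+\frac\lambda2d^2(x^k,\cdot)$, $i\in S_k$. The iteration is then an exact step of the method of Bento et al. (2022), applied only to the objectives of $S_k$.

**Proposition 6** *Algorithm 1 is well defined, and all its moves are worthwhile. The function $\Theta$ is continuous and nonnegative, and its zeros are the collective traps.*

*Proof* The function $G-c$ is continuous on the compact set $C\times C$ and vanishes on the diagonal. This gives the assertions about $\Theta$. A maximizer in the definition of $\Theta(x^k)$, together with a coalition attaining $G$, satisfies (4.1). Finally, (4.1) implies $G(x^k,x^{k+1})\ge c(x^k,x^{k+1})$. □

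### 4.2 Convergence analysis

None of the bounds in the next theorem depends on the number of objectives.

**Theorem 3** *Assume $\mathcal A\mathbf 1$ and $\mathcal A\mathbf 2$.*

(i) *Every sequence $(x^k)_k\subset C$ of worthwhile moves satisfies $\sum_kc(x^k,x^{k+1})\le\omega$.*

(ii) *If $(x^k)_k$ is generated by Algorithm 1, then all its cluster points are collective traps, and*

$$\min_{0\le k<N}\Theta(x^k)\le\frac{\omega}{(1-\sigma)N}.$$

(iii) *Suppose that $C$ is convex and $c=\frac\lambda2d^2$ with $\lambda>0$. Then every collective trap $\bar x$ is Pareto critical for every $S\in\mathcal W$: for each $y\in C$ there is $i\in S$ with $\langle\operatorname{grad}f_i(\bar x),\exp_{\bar x}^{-1}y\rangle\ge0$. If the $f_i$ are convex on $C$, then $\bar x$ is weakly Pareto for every $S\in\mathcal W$.*

*Proof* By Theorem 2,

$$\sum_{k<N}G(x^k,x^{k+1})\le\Phi(x^0)-\Phi(x^N)\le\omega.$$

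This proves (i). Together with (4.1), it gives $(1-\sigma)\sum_k\Theta(x^k)\le\omega$. Hence $\Theta(x^k)\to0$, and (ii) follows from Proposition 6.

For (iii), let $\gamma:[0,1]\to C$ be the geodesic from $\bar x$ to $y$. Since $\bar x$ is a trap,

$$\min_{i\in S}\big(f_i(\bar x)-f_i(\gamma(t))\big)\le\tfrac\lambda2t^2d^2(\bar x,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives the required index $i$. If $f_i$ is convex, then $f_i(y)\ge f_i(\bar x)$ for this index. □

### 4.3 Full convergence

We first consider costs that are at least linear.

**Corollary 2** *Assume $\mathcal A\mathbf 1$ and $\mathcal A\mathbf 2$.*

(i) *If $c\ge\epsilon d$ with $\epsilon>0$, then every sequence of worthwhile moves has length at most $\omega/\epsilon$, and Algorithm 1 converges to a collective trap.*

(ii) *Let $z^0\in C$ and let $\epsilon_j>0$ tend to zero. Let $z^j$ be the limit of Algorithm 1 with cost $\epsilon_jd$, started at $z^{j-1}$. Then every cluster point of the traps $z^j$ is weakly Pareto for every winning coalition.*

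*Proof* Item (i) follows from Theorem 3. In (ii) we have $G(z^j,y)\le\epsilon_j\operatorname{diam}C$ for all $y\in C$. By continuity, $G(\bar z,\cdot)\le0$ at each cluster point $\bar z$. □

For other costs, including quadratic ones, we use a nondegeneracy condition on the group:

$\mathcal A\mathbf 3$: For any distinct $x,y\in C$, fewer than $m/2$ members satisfy $f_i(x)=f_i(y)$.

For squared Euclidean distances, $\mathcal A\mathbf 3$ holds whenever every hyperplane contains the ideal points of fewer than half of the members.

**Theorem 4** *Assume $\mathcal A\mathbf 1$. Let $(x^k)_k\subset C$ be any sequence such that, for each $k$, at most $\delta m$ members satisfy $f_i(x^{k+1})>f_i(x^k)$.*

(i) *All but at most $4D\delta m$ members satisfy $\sum_k|f_i(x^{k+1})-f_i(x^k)|\le2\omega$.*

(ii) *If $\delta\le1/(8D)$ and $\mathcal A\mathbf 3$ holds, then $(x^k)_k$ converges. In particular, Algorithm 1 with the rule $\mathcal W_\delta$ then converges to a collective trap, for every cost to move.*

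*Proof* Fix $N$ and put $u_k:=g((x^k,x^{k+1},0),\cdot)$ for $k<N$. Define $s_k$ and $B_i$ by (3.5). Each $k$ lies in at most $\delta m$ of the sets $B_i$, so

$$\sum_{i\in\mathcal I}\sum_{k\in B_i}s_k\le D\delta m.$$

Thus all but at most $4D\delta m$ members satisfy $\sum_{k\in B_i}s_k\le1/4$. For such a member, $V_i^N:=\sum_{k<N}|u_k(a_i)|$ satisfies

$$V_i^N=f_i(x^0)-f_i(x^N)+2\sum_{k\in B_i}|u_k(a_i)|\le\omega+\tfrac12V_i^N.$$

Therefore the set $\{i:V_i^N>2\omega\}$ has at most $4D\delta m$ elements. These sets increase with $N$, which proves (i).

If $\delta\le1/(8D)$, then $(f_i(x^k))_k$ converges for at least $m/2$ members. Any two cluster points give the same values to these members, so they coincide by $\mathcal A\mathbf 3$. Since $C$ is compact, the sequence converges. The last assertion follows from Theorem 3(ii). □

## 5 Application: groups with ideal points

In this section member $i$ has an ideal point $a_i\in M$ and the objective $f_i=d^2(\cdot,a_i)$. We ask how the geometry of $M$ affects the quota that the group needs.

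### 5.1 Worthwhile moves and Condorcet cycles

In the language of variational rationality, $f_i(x)-f_i(y)$ is the advantage of the move to member $i$. A linear cost models strong resistance to change, and a quadratic cost models weak resistance.

If the metric of $M$ is analytic, then $d^2$ is analytic on $M\times M$. This is the case for every symmetric Hadamard manifold, including the positive definite matrices with the affine-invariant metric. Then $\mathcal A\mathbf 1$ holds for all nonempty compact $C,A\subset M$. By Corollary 2, some quota smaller than one makes worthwhile moves under strong resistance converge, for groups of every size.

The obstruction to such a conclusion is the following configuration.

**Definition 4** A *Condorcet cycle of order $N\geq2$* consists of points $a_1,\dots,a_N$ and $x_1,\dots,x_N$ of $M$ such that, with $x_{N+1}=x_1$,

$$d(x_{k+1},a_i)<d(x_k,a_i)\qquad\text{whenever }i\ne k.$$

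The next observation is the standard one underlying the theorem of Nakamura (1979).

**Proposition 7** *Suppose that a Condorcet cycle of order $N$ exists and that the rule $\mathcal W$ is not $N$-wise intersecting. Then, for some group with ideal points among the $a_i$ and some $\epsilon>0$, all the moves of the cycle are worthwhile for the cost $\epsilon d$.*

*Proof* Take winning coalitions $S_1,\dots,S_N$ with empty intersection. Give each member $j$ an ideal point $a_i$ such that $j\notin S_i$. Every member of $S_k$ then gains strictly at the $k$th move. Since there are finitely many moves, a sufficiently small $\epsilon$ works for all of them. □

### 5.2 A smooth metric that requires a veto

Squared distances on a Hadamard manifold are always smooth and strongly convex. These properties are not enough for Theorem 2.

**Theorem 5** *Let $n\ge3$ and $\eta\in(0,1)$. There is an $n$-dimensional $C^\infty$ Hadamard manifold, with sectional curvatures in $[-1-\eta,-1+\eta]$, in which one compact set contains Condorcet cycles of every order. In that set, every rule without a veto admits a group and a nonconstant periodic sequence of worthwhile moves for some cost $\epsilon d$.*

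*Proof* Start with hyperbolic space, with metric $\mathbf g_0$ and distance $d_0$. Choose disjoint closed balls $B_N$, $N\ge2$, inside one bounded set.

In the interior of $B_N$, take distinct points $a_1,\dots,a_N$ on a geodesic through its center. Take also distinct points $x_1,\dots,x_N$ of this interior on one nontrivial orbit of the rotations about the geodesic. This is possible because $n\ge3$. Then $d_0(x_k,a_i)$ does not depend on $k$.

The $N^2$ segments $[a_i,x_k]$ meet only at endpoints. Using bump functions near their midpoints, choose a smooth function $\psi_N$, supported in the interior of $B_N$, such that

$$\int_{[a_i,x_k]}\psi_N=c_{ik},\qquad c_{ik}\in\{0,\dots,N-1\},\quad c_{ik}\equiv i-k\pmod N.$$

For small $\tau$, the metric $e^{2\tau\psi_N}\mathbf g_0$ is Hadamard. Its geodesic from $a_i$ to $x_k$ depends smoothly on $\tau$ and stays in the interior of $B_N$. By the first variation formula, its length is

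$$d_0(x_k,a_i)+\tau c_{ik}+o(\tau).$$

Since $c_{i,k+1}=c_{ik}-1$ for $i\ne k$, we have a Condorcet cycle for every sufficiently small $\tau>0$.

Choose such values $\tau_N$ so small that $\psi=\sum_N\tau_N\psi_N$ converges in $C^\infty$ and has sufficiently small $C^2$ norm. Then $e^{2\psi}\mathbf g_0$ is complete and satisfies the curvature bounds. The geodesics constructed in $B_N$ remain geodesics of this Hadamard metric, so they are minimizing. Thus all the cycles persist.

A rule without a veto is not $N$-wise intersecting for $N=|\mathcal W|$. The last assertion therefore follows from Proposition 7. □

### 5.3 The quota $n/(n+1)$ and constant curvature

Here decisions range over all of $M$. Condorcet cycles of order $n+1$ always exist. To see this, let $v_1,\dots,v_{n+1}$ be the vertices of a regular simplex centered at $0\in T_zM$, and take a closed polygon with $\xi_{k+1}-\xi_k=-v_k$. By (2.1), the points $a_i=\exp_zv_i$ and $x_k=\exp_z(s\xi_k)$ form such a cycle for small $s>0$. Hence no quota less than or equal to $n/(n+1)$ guarantees convergence. The next theorem determines when all larger quotas do.

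**Theorem 6** *For a Hadamard manifold $M$ of dimension $n\ge3$, the following statements about groups with ideal points are equivalent.*

(i) *The sectional curvature of $M$ is constant.*

(ii) *For every group, every $(n+1)$-wise intersecting rule and every $\epsilon>0$, each sequence of worthwhile moves for the cost $\epsilon d$ has finite length.*

(iii) *For every group, every quota greater than $n/(n+1)$ and every $\epsilon>0$, each sequence of worthwhile moves for the cost $\epsilon d$ converges.*

(iv) *There is no Condorcet cycle of order $n+2$ in $M$.*

*Proof* The implication (i)⇒(ii) is the classical centerpoint argument. After scaling, $M$ is Euclidean or has curvature $-1$. Helly's theorem, applied in the Klein model in the second case, gives a point $z$ in the convex hull of $\{a_i:i\in S\}$ for every $S\in\mathcal W$.

In the Euclidean case, $d^2(x,a)-d^2(y,a)$ is affine in $a$. So $\Psi:=d^2(\cdot,z)$ satisfies $\Psi(x)-\Psi(y)\ge G(x,y)$.

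In the hyperbolic case, the hyperboloid model gives, for each $S\in\mathcal W$, numbers $\kappa_i\ge0$ such that

$$\cosh d(\cdot,z)=\sum_{i\in S}\kappa_i\cosh d(\cdot,a_i).$$

Evaluating at $z$ gives $\sum_i\kappa_i\ge1/\cosh r$, where $r=\max_id(z,a_i)$. The derivative of $t\mapsto\cosh\sqrt t$ is at least $1/2$. Hence $\Psi:=2\cosh r\,\cosh d(\cdot,z)$ satisfies $\Psi(x)-\Psi(y)\ge G(x,y)$ whenever $G(x,y)\ge0$.

In both cases $\Psi\geq0$, so a sequence of worthwhile moves has length at most $\Psi(x^0)/\epsilon$.

Statement (ii) implies (iii) because $M$ is complete. Statement (iii) implies (iv) by Proposition 7, applied to $n+2$ members and the quota $(n+1)/(n+2)$.

It remains to construct a cycle of order $n+2$ when the curvature is not constant.

*Step 1: two subgroups.* Take $z,\nu,v,u$ from Proposition 2. By (2.2), some small nonzero multiple $v_1$ of $v$ satisfies $H_{v_1}(\nu,u)\ne0$. Choose a basis $y_2,\dots,y_n$ of $\nu^\perp$ whose sum is $-v_1$. For $\rho>0$, put $\theta_1=1$, and put $v_j=\rho y_j$ and $\theta_j=1/\rho$ for $2\le j\le n$. Write

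$$J:=\{1,\dots,n\},\qquad Q:=\sum_{j\in J}\theta_jH_{v_j}.$$

Then $\sum_{j\in J}\theta_jv_j=0$, and (2.2) gives $Q(\nu,u)=H_{v_1}(\nu,u)+O(\rho)$. Fix $\rho$ so that $Q(\nu,u)\ne0$.

The linear map $L\xi:=(\theta_j\langle v_j,\xi\rangle)_{j\in J}$ has kernel $\mathbb R\nu$ and image $E:=\{p\in\mathbb R^n:\sum_jp_j=0\}$. The differences of two coordinate vectors span $E$, and $Q(\nu,\cdot)$ is nonzero on $\nu^\perp$. After relabeling $J$, there is therefore $\alpha_0\in\nu^\perp$ with

$$L\alpha_0=(1,-1,0,\dots,0),\qquad Q(\alpha_0,\nu)>0.$$

For small $\tau>0$, the vector $\alpha:=\alpha_0-\tau\nu$ satisfies $L\alpha=L\alpha_0$ and $\langle\alpha,\nu\rangle<0<Q(\alpha,\nu)$.

Choose $e\perp\alpha$ with $\langle e,\nu\rangle>0$. Put

$$J':=\{n+1,n+2\},\qquad v_{n+1}:=e,\qquad v_{n+2}:=-e,\qquad Q':=H_e+H_{-e}.$$

If $e$ is short enough, (2.2) gives

$$Q'(\alpha,\nu)<0<Q(\alpha,\nu).\tag{5.1}$$

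The ideal points will be $a_i:=\exp_zv_i$. Note that $T_zM=\mathbb R\nu\oplus e^\perp$, so $L$ maps $e^\perp$ onto $E$.

*Step 2: a closed polygon in $T_zM$.* For $3\le j\le n$, take $b_j\in e^\perp$ such that $Lb_j$ has $j$th coordinate $-1$ and all other coordinates $1/(n-1)$. Put $b:=\sum_{j=3}^nb_j$. Then

$$\langle v_i,b_j\rangle>0\quad(i\in J\setminus\{j\}),\qquad\langle v_j,b\rangle<0,\qquad 3\le j\le n.\tag{5.2}$$

By (5.1), the functional $Q'(\alpha-\nu,\cdot)$ is positive at $\alpha\in e^\perp$. After a small perturbation within $e^\perp$, which preserves (5.2), we may assume that it vanishes at none of the $b_j$.

Let $t>0$. Starting at $\xi_1=\alpha-\nu$, follow these edges in order:

1. the edges $tb_j$ for which $Q'(\alpha-\nu,b_j)<0$;
2. the edge $-2\alpha-tb/2$;
3. the edge $2\nu$;
4. the remaining edges $tb_j$;
5. the edge $2\alpha-tb/2$;
6. the edge $-2\nu$.

This is a closed polygon $\xi_1,\dots,\xi_{n+2},\xi_{n+3}=\xi_1$. As $t\to0$, it tends to the parallelogram with successive vertices $\alpha-\nu$, $-\alpha-\nu$, $-\alpha+\nu$, $\alpha+\nu$.

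Along the edges in items 3 and 6, the change in $Q(\xi,\xi)$ tends to $-4Q(\alpha,\nu)<0$. Along those in items 2 and 5, the change in $Q'(\xi,\xi)$ tends to $4Q'(\alpha,\nu)<0$. Along $tb_j$, the change in $Q'(\xi,\xi)$ is $-2t|Q'(\alpha-\nu,b_j)|+O(t^2)$.

Fix $t$ small. By these facts, (5.2) and the value of $L\alpha$, every edge $\Delta_k:=\xi_{k+1}-\xi_k$ is of one of two kinds:

(a) $\Delta_k\in\mathbb R\nu$, $Q(\xi_{k+1},\xi_{k+1})<Q(\xi_k,\xi_k)$, and $\langle v_i,\Delta_k\rangle>0$ for all $i\in J'$ but one;

(b) $\Delta_k\in e^\perp$, $Q'(\xi_{k+1},\xi_{k+1})<Q'(\xi_k,\xi_k)$, and $\langle v_i,\Delta_k\rangle>0$ for all $i\in J$ but one.

The exceptional member is $j$ for the edge $tb_j$. For items 2, 3, 5 and 6 it is $1$, $n+2$, $2$ and $n+1$, respectively. Thus each member is exceptional exactly once.

*Step 3: a second-order correction.* Put

$$\beta_{ik}:=\tfrac12\big(H_{v_i}(\xi_{k+1},\xi_{k+1})-H_{v_i}(\xi_k,\xi_k)\big).$$

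For an edge of kind (a), we have $\sum_{i\in J}\theta_i\beta_{ik}<0$. Since $L$ maps onto $E$, there is $\mu_k\in T_zM$ with $\langle v_i,\mu_k\rangle>\beta_{ik}$ for all $i\in J$. For an edge of kind (b), we have $\beta_{n+1,k}+\beta_{n+2,k}<0$. So there is $\mu_k$ satisfying the same inequalities for all $i\in J'$.

These inequalities are unchanged if we add to $\mu_k$ a vector of $\mathbb R\nu$ in case (a), or of $e^\perp$ in case (b). Both kinds occur and $T_zM=\mathbb R\nu\oplus e^\perp$, so we can arrange that $\sum_k\mu_k=0$. Define

$$\eta_1:=0,\qquad\eta_{k+1}:=\eta_k+\mu_k,\qquad x_k:=\exp_z(s\xi_k+s^2\eta_k).$$

Then $x_{n+3}=x_1$, and (2.1) gives

$$\tfrac12d^2(x_k,a_i)-\tfrac12d^2(x_{k+1},a_i)=s\langle v_i,\Delta_k\rangle+s^2\big(\langle v_i,\mu_k\rangle-\beta_{ik}\big)+O(s^3).$$

If $i$ is not the exceptional member of edge $k$, then either the coefficient of $s$ is positive, or it is zero and the coefficient of $s^2$ is positive. For small $s>0$, after relabeling the members, we obtain a Condorcet cycle of order $n+2$. This proves (iv)⇒(i). □

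## 6 Conclusions

For an analytic family of objectives with compact sets of decisions and types, componentwise descent can be replaced by a qualified majority whose quota does not depend on the group. A single weighted sum then supplies the monotonicity needed in the convergence analysis. For squared distances in dimension at least three, smoothness alone is insufficient, and the Euclidean threshold $n/(n+1)$ guarantees convergence only in constant curvature.

Three questions are left open. Our proof does not give explicit values of $D$ and $h$, and the best quota for positive definite matrices is unknown to us. For quadratic costs, we have proved convergence of the whole sequence only under the assumptions of Theorem 4(ii). Finally, the proof that (iv) implies (i) in Theorem 6 uses $n\ge3$ and does not cover surfaces.

## References

Alon, N., & Kleitman, D. J. (1992). Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics, 96*, 103–112.

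Bento, G. C., Cruz Neto, J. X., & Meireles, L. V. (2018). Proximal point method for locally Lipschitz functions in multiobjective optimization of Hadamard manifolds. *Journal of Optimization Theory and Applications, 179*, 37–52.

Bento, G. C., Cruz Neto, J. X., Meireles, L. V., & Soubeyran, A. (2022). Pareto solutions as limits of collective traps: An inexact multiobjective proximal point algorithm. *Annals of Operations Research, 316*, 1425–1443.

Bonnel, H., Iusem, A. N., & Svaiter, B. F. (2005). Proximal methods in vector optimization. *SIAM Journal on Optimization, 15*, 953–970.

Brown, D. J. (1975). Aggregation of preferences. *Quarterly Journal of Economics, 89*, 456–469.

Busemann, H. (1955). *The geometry of geodesics*. Academic Press.

Caplin, A., & Nalebuff, B. (1988). On 64%-majority rule. *Econometrica, 56*, 787–814.

Caplin, A., & Nalebuff, B. (1991). Aggregation and social choice: A mean voter theorem. *Econometrica, 59*, 1–23.

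Denef, J., & van den Dries, L. (1988). $p$-adic and real subanalytic sets. *Annals of Mathematics, 128*, 79–138.

do Carmo, M. P. (1992). *Riemannian geometry*. Birkhäuser.

Fan, Z., Tang, L., & Yang, X. (2026). An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361.

Farina, M., & Amato, P. (2004). A fuzzy definition of "optimality" for many-criteria optimization problems. *IEEE Transactions on Systems, Man, and Cybernetics, Part A, 34*, 315–326.

Grandmont, J.-M. (1978). Intermediate preferences and the majority rule. *Econometrica, 46*, 317–330.

Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. *Econometrica, 47*, 627–636.

Haussler, D., & Welzl, E. (1987). $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry, 2*, 127–151.

Langberg, M., & Schulman, L. J. (2010). Universal $\epsilon$-approximators for integrals. In *Proceedings of the 21st ACM–SIAM Symposium on Discrete Algorithms* (pp. 598–607).

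Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society, 45*, 377–384.

Loridan, P. (1984). $\epsilon$-solutions in vector minimization problems. *Journal of Optimization Theory and Applications, 43*, 265–276.

McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory, 12*, 472–482.

Nakamura, K. (1979). The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory, 8*, 55–61.

Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society, 21*, 291–300.

Ruiz, J. M. (1993). *The basic theory of power series*. Vieweg.

Rusciano, A. (2020). A Riemannian corollary of Helly's theorem. *Journal of Convex Analysis, 27*, 1261–1275.

Sakai, T. (1996). *Riemannian geometry*. American Mathematical Society.

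Soubeyran, A. (2009). *Variational rationality, a theory of individual stability and change: Worthwhile and ambidextry behaviors*. Preprint, GREQAM, Aix-Marseille University.

van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society, 15*, 189–193.
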